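\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\e{\varepsilon}
\def\R{\mathbb{R}}
\def\LL{\mathbb{L}}
\def\cO{\mathcal{O}}
\def\cL{\mathcal{L}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Internal Controllability of a Composite with Imperfect Interfaces:\\ Resonance and the Minimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the wave equation in a bounded $C^2$ domain containing an $\e$-periodic array of Lipschitz inclusions. On each interface the conormal derivative is $\e^\gamma h$ times the jump of the solution, with $-1<\gamma<1$. The outer boundary and the inclusions meeting it are clamped. We look for localized controls, bounded uniformly in $\e$, which bring to rest the modes in a prescribed band of frequencies below $\delta/\e$, with $\delta$ small. The inclusions resonate at a frequency $\kappa_\e$ determined by $h$, and waves of frequency $s\kappa_\e$ follow billiard rays at an explicit speed $c(s)$ which vanishes at the resonance. We prove that such controls exist if every ray with one of the relevant speeds meets the control region, which may move. For bands consisting of propagating frequencies and their limits, they do not exist if one such ray, determined by its initial data, misses the closure of the region. For a fixed region, barring grazing and branching rays, this gives the exact minimal time, which blows up like $(1-s^2)^{-3/2}$ below the resonance. Controls in the inclusions are unnecessary away from the resonance and indispensable at it. The proof uses multipliers built from inward lattice translations, together with the Hilbert Uniqueness Method.
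\end{abstract}

\section{Introduction}

We study the internal controllability of waves in a composite whose two materials are in imperfect contact. A bounded domain $\Omega\subset\R^n$, $n\ge2$, is occupied by a connected matrix and by an $\e$-periodic array of inclusions of size $\e$. Across the boundary of each inclusion the flux is continuous, and it equals $\e^\gamma h(x/\e)$ times the jump of the displacement. Throughout, $-1<\gamma<1$.

For a single inclusion, Monsurr\`o, Nandakumaran and Perugia \cite{MNP} use two controls: one near a part of $\partial\Omega$, and one inside the inclusion, along the entire interface. Their sufficient control time involves $1/\inf h$. This raises two questions. Must the interfaces be controlled? Does the control time really depend on $h$? For a composite these questions are decisive, since controls placed along every interface spread through the whole body. The known uniform result \cite{FMP} does use controls distributed in the whole domain. Homogenization suggests that both answers are negative, because the limit is an ordinary wave equation which contains neither $h$ nor $\gamma$ \cite{DFM}.

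We show that the answers are governed by a resonance which the limit equation does not see. Let $Y_2$ be the reference inclusion, $\Gamma$ its boundary, and $\theta_1,\theta_2$ the volume fractions of the matrix and of the inclusions. Put
\begin{equation}\label{kappa}
\kappa_\e^2=\frac{\e^{\gamma-1}}{|Y_2|}\int_\Gamma h\,dS,\qquad\text{so that}\quad 1\ll\kappa_\e\ll\e^{-1},
\end{equation}
and
\begin{equation}\label{speed}
c(s)=\frac{|1-s^2|^{3/2}\,|1-\theta_1s^2|^{1/2}}{\theta_2+\theta_1(1-s^2)^2}\quad\text{if } s\notin[1,\theta_1^{-1/2}],\qquad c(s)=0\quad\text{otherwise},
\end{equation}
with $c(\infty)=\theta_1^{-1/2}$. Lengths and angles are measured in the homogenized metric. We assume that $\partial\Omega$ is $C^2$ and that the inclusions meeting it are clamped. The coefficients are only bounded and the interfaces only Lipschitz.

Our main result, Theorem \ref{main}, concerns the modes whose frequency $\lambda$ satisfies $\lambda/\kappa_\e\in S$ and $\lambda\le\delta/\e$. Here $S$ is any closed subset of $[0,\infty]$ and $\delta$ is small. These modes can be driven to rest, at a cost independent of $\e$, from any open space-time region met by all billiard rays with speeds in $c(S)$. Theorem \ref{converse} is the converse, for rays which are determined by their initial data and miss the closure of the region. Three consequences answer the questions above.
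\begin{itemize}
\item For a fixed region with geometric control time $L$, the minimal time for the frequencies up to $s\kappa_\e$, $0<s<1$, is
\[
L\,\frac{\theta_2+\theta_1(1-s^2)^2}{(1-s^2)^{3/2}(1-\theta_1s^2)^{1/2}},
\]
provided that rays do not branch and that $L$ is the same for the region and for its closure. The same law $L/\min c$ holds above the gap $[1,\theta_1^{-1/2}]$. Thus $h$ enters exactly through \eqref{kappa}.
\item For bands which avoid $s=1$, no control is needed in any inclusion. For a band $[s_1,1]$ with $s_1<1$, even controls acting on the entire matrix fail. So do controls on both materials in any fixed region which is not dense in $\Omega$.
\item An arbitrarily thin slab which sweeps across $\Omega$, acting on both materials, controls all frequencies up to $\delta/\e$, including the resonant ones.
\end{itemize}

The main difficulty is reflection at $\partial\Omega$. The boundary cuts the lattice arbitrarily, and the multiplier $(x-x^0)\cdot\nabla$ of \cite{Lions,MNP} would differentiate both the coefficients and the interfaces. We use instead combinations of lattice translations pointing into $\Omega$. They commute with the periodic operator and respect the Dirichlet condition. If their symbol maps the upper half-plane to itself and is real at low frequencies, the boundary contribution has a sign. There turn out to be enough such symbols to recover the law of reflection, without any estimate of a trace on $\partial\Omega$.

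Section 2 contains the setting and the definitions. In Section 3 we prove the propagation result and the observability inequality. In Section 4 we deduce controllability by the Hilbert Uniqueness Method (HUM) and prove the converse.

The geometric control condition is due to Bardos, Lebeau and Rauch \cite{BLR}. For moving regions see \cite{LLTT}, and for their use against memory effects see \cite{LZZ}. The question of uniform controllability in homogenization goes back to Lions \cite{Lions}. In one dimension, frequencies of order $1/\e$ must be filtered out \cite{Castro,CZ}. The closest work to ours is that of Lebeau \cite{Lebeau}, who reached the frequency $\delta/\e$ under geometric control for a smooth oscillating density and a fixed principal part. For oscillating principal coefficients and boundary observation, the frequency ranges $\e^{-1/3}$, $\e^{-1/2}$ and $\e^{-2/3}$ were obtained in \cite{LS}, \cite{GWW} and \cite{HZ}. These works involve no imperfect interface and no resonance below the lattice frequency. Frequency dependent densities and the resulting spectral gaps are well known in homogenization \cite{Zhikov,EK,KK}, so we claim no novelty for the dispersion law behind \eqref{speed}. Translations as test functions go back to Nirenberg; see \cite{Savare} for their use at the boundary. Our treatment of measures and of frequency windows borrows ideas from \cite{GL,BDL,Smirnov,RTTT,Haraux}, as indicated below.

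\section{Statement of the problem}

Let $\LL\subset\R^n$ be a lattice and $Y$ an open fundamental parallelepiped. Let $Y_2$ be a nonempty connected Lipschitz open set with $\overline Y_2\subset Y$, and assume that $Y_1=Y\setminus\overline Y_2$ is connected. Put $\Gamma=\partial Y_2$ and $\theta_i=|Y_i|/|Y|$. We are given a real, symmetric, bounded, measurable, periodic matrix field $A\ge\alpha I$ and a periodic $h\in L^\infty(\Gamma)$ with $h\ge h_0$, where $\alpha,h_0>0$. For periodic $\phi$ we write $\phi^\e=\phi(\cdot/\e)$, and $\langle\phi\rangle$ is its mean over $Y$.

The homogenized matrix is given by
\begin{equation}\label{hom}
A^0p\cdot p=\min_{w\ \mathrm{periodic}}\frac1{|Y|}\int_{Y_1}A(p+\nabla w)\cdot(p+\nabla w)\,dy .
\end{equation}
It is positive definite. A linear change of variables preserves our assumptions, $\theta_i$ and $\kappa_\e$. We therefore assume $A^0=I$.

The inclusions are $I_k=\e(Y_2+k)$, $k\in\LL$. Their union is $I^\e$, the union of their boundaries is $\Gamma^\e$, and the matrix is $M^\e=\R^n\setminus\overline{I^\e}$. Let $\Omega$ be a bounded connected open set of class $C^2$. We extend its outward normal $\nu$ to a field in $C^1_c(\R^n)$ which has unit length near $\partial\Omega$. Set
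\[
\Omega^\e=\Omega\setminus\bigcup\{\overline I_k:\ \overline I_k\not\subset\Omega\}.
\]
If no inclusion meets $\partial\Omega$, then $\Omega^\e=\Omega$. Denote by $u_1,u_2$ the restrictions of $u$ to $M^\e$ and $I^\e$, and by $n_1,n_2$ the corresponding outward normals. We consider
\begin{equation}\label{pb}
\left\{\begin{array}{ll}
u''-\dv(A^\e\nabla u)=\zeta&\text{in }(0,T)\times(\Omega^\e\setminus\Gamma^\e),\\[2pt]
A^\e\nabla u_1\cdot n_1=-A^\e\nabla u_2\cdot n_2=-\e^\gamma h^\e(u_1-u_2)&\text{on }(0,T)\times(\Omega^\e\cap\Gamma^\e),\\[2pt]
u=0&\text{on }(0,T)\times\partial\Omega^\e,\\[2pt]
u(0)=u^0,\quad u'(0)=u^1.
\end{array}\right.
\end{equation}
On $H^\e=H^1(\R^n\setminus\Gamma^\e)$, with $[u]=u_2-u_1$ and $\nabla$ the piecewise gradient, define
\[
a(u,w)=\int_{\R^n}A^\e\nabla u\cdot\nabla\bar w\,dx+\e^\gamma\int_{\Gamma^\e}h^\e[u][\bar w]\,dS .
\]
Let $V^\e$ be the closure in $H^\e$ of the functions with compact support in $\Omega^\e$. The form $a$ on $V^\e$ defines a positive self-adjoint operator $P_\e$ on $L^2(\Omega^\e)$ with compact resolvent, and \eqref{pb} means $u''+P_\e u=\zeta$. Let $(e_j)_{j\ge1}$ be a real orthonormal basis with $P_\e e_j=\lambda_j^2e_j$, $\lambda_j>0$, and put $\lambda_{-j}=-\lambda_j$. The norm and the scalar product of $L^2(\R^n)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, the latter being linear in its first argument.

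\begin{definition}\label{defc}
Let $S\subset[0,\infty]$ be closed and nonempty, $\delta>0$, and $\cO\subset(0,T)\times\R^n$ open. Let $\Pi_\e$ be the orthogonal projection on the span of the $e_j$ with
\begin{equation}\label{band}
|\lambda_j|/\kappa_\e\in S,\qquad |\lambda_j|\le\delta/\e .
\end{equation}
System \eqref{pb} is \emph{uniformly controllable from $\cO$ in the band $(S,\delta)$} if there is $C$ with the following property. For all small $\e$ and all $(u^0,u^1)\in V^\e\times L^2(\Omega^\e)$, there is a control $\zeta$ vanishing outside $\cO$ such that
\[
\Pi_\e u(T)=\Pi_\e u'(T)=0,\qquad \int_0^T\|\zeta\|^2dt\le C\big(a(u^0,u^0)+\|u^1\|^2\big).
\]
We add the words \emph{through the matrix} if $\zeta$ can be taken to vanish in $I^\e$.
\end{definition}

For $s\in[0,\infty]\setminus\{1\}$ we put
\begin{equation}\label{brs}
\beta=\frac1{1-s^2},\qquad\rho=\theta_1+\theta_2\beta,\qquad\sigma=\theta_1+\theta_2\beta^2,\qquad\text{so that}\quad c(s)=\frac{\sqrt{\rho_+}}{\sigma}.
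\end{equation}
The function $c$ is continuous on $[0,\infty]$. It decreases from $1$ to $0$ on $[0,1]$ and increases from $0$ to $\theta_1^{-1/2}$ on $[\theta_1^{-1/2},\infty]$.

We use the mechanical description of generalized billiard trajectories (cf.\ \cite{Schatzman}).

\begin{definition}
A \emph{ray of speed $c\ge0$} is a Lipschitz curve $x:\R\to\overline\Omega$ such that $|\dot x|=c$ a.e.\ and $\ddot x=-\nu(x)\,\mathfrak m$, where $\mathfrak m$ is a nonnegative Radon measure carried by $\{t:x(t)\in\partial\Omega\}$. It \emph{meets} $\cO$ if $(t,x(t))\in\cO$ for some $t$. It is \emph{determined by its initial data} if every ray with the same $x(0)$ and $\dot x(0+)$ coincides with it on $[0,T]$.
\end{definition}

Rays are straight in $\Omega$, reflect specularly, and may glide along $\partial\Omega$. Rays of speed $0$ are points at rest. These are determined by their initial data, as are the rays which touch $\partial\Omega$ only at finitely many transversal reflections.

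\begin{remark}\label{compact}
Along a ray, $\frac d{dt}(\dot x\cdot\nu(x))=-\mathfrak m+O(c^2)$. Hence the mass of $\mathfrak m$ on a bounded interval is bounded in terms of $c$. By Helly's theorem, every sequence of rays with bounded speeds has a subsequence which converges locally uniformly to a ray, the velocities converging a.e.
\end{remark}

\section{The observability inequality}

We argue along sequences $\e\to0$ and extract subsequences freely. To each $\e$ is attached a frequency $\lambda$, bounded away from zero, with
\begin{equation}\label{regime}
\e\lambda\to0,\qquad\lambda/\kappa_\e\to s\in[0,\infty].
\end{equation}
We write $\kappa=\kappa_\e$, $D=-i\nabla$, and
\[
Q(u,w)=a(u,w)-\lambda^2(u,w),\qquad\|u\|_\lambda=\|u\|+\lambda^{-1}\|\nabla u\| .
\]

\subsection{Elimination of the inclusions}

For $u\in H^\e$ we define three functions which are constant on each cell $\e(Y+k)$. The function $m_2u$ is the mean of $u$ on $I_k$. The functions $m_1u$ and $Ju$ are the means of $u_1$ and $[u]$ on $\partial I_k$ with respect to $h^\e dS$. Let $Eu\in H^1(\R^n)$ be the extension of $u_1$ which is harmonic in each $I_k$. If $u\in V^\e$, then $Eu$ vanishes outside $\overline\Omega$. The trace and Poincar\'e inequalities on $Y_1$ and $Y_2$ give
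\begin{equation}\label{cell}
\|\one_{M^\e}(u-m_1u)\|+\|\one_{I^\e}(u-m_2u)\|+\|Ju-m_2u+m_1u\|+\|Eu-m_1u\|+\e\|\nabla Eu\|\le C\e\|\nabla u\| .
\end{equation}
Since $\e^\gamma\int_{\partial I_k}h^\e dS=\kappa^2|I_k|$, they also give
\begin{equation}\label{jump}
\e^\gamma\int_{\Gamma^\e}h^\e[u][\bar w]\,dS=\theta_2\kappa^2(Ju,Jw)+O\big(\e^{1+\gamma}\|\nabla u\|\|\nabla w\|\big).
\end{equation}
If $\one_k$ is the characteristic function of $I_k$, then
\begin{equation}\label{onek}
Q(u,\one_k)=|I_k|\,(\kappa^2Ju-\lambda^2m_2u)|_{I_k},\qquad Q(\one_k,\one_k)=|I_k|(\kappa^2-\lambda^2).
\end{equation}
We call $u$ \emph{balanced} if $Q(u,\one_k)=0$ for all $k$. For $u\in V^\e$ this is automatic on the inclusions which are not contained in $\Omega^\e$, since $u_1$ and $u_2$ both vanish there. For all the other inclusions, $\one_k\in V^\e$.

Two kinds of operators preserve balanced functions.

The first are the Fourier multipliers $G(D)$ with $G$ continuous and periodic under the lattice dual to $\e\LL$. They are norm limits of combinations of translations by $\e\LL$, and these translations are unitary on $H^\e$ and preserve $Q$. Hence $G(D)$ commutes with $\nabla$, with $E$ and with periodic coefficients, and
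\[
Q(G(D)u,w)=Q(u,\overline G(D)w).
\]

The second are cut-offs which are constant on each inclusion. Fix $y_0\in Y$ and $\vartheta_0\in C_c^\infty(Y;[0,1])$ equal to $1$ near $\overline Y_2$. Put $\Psi(y)=y-\vartheta_0(y)(y-y_0)$ in $Y$, and extend $\Psi$ so that $\Psi(y)-y$ is periodic. Let $\Psi_\e=\e\Psi(\cdot/\e)$, and for a smooth function $\chi$ let $\chi_\e=\chi\circ\Psi_\e$. If $\chi\in C_c^\infty$ is real, then $\chi_\e=\chi+O(\e)$, multiplication by $\chi_\e$ commutes with $E$, and
\begin{equation}\label{comm}
Q(u,\chi_\e w)-Q(\chi_\e u,w)=\sum_i\Big[\big((\partial_i\chi)_\e\,j_i(u),w\big)-\big((\partial_i\chi)_\e\,u,j_i(w)\big)\Big].
\end{equation}
Here $j_i(u)=A^\e\nabla\Psi_{\e,i}\cdot\nabla u$. Note that $j_i(u)$ vanishes in $I^\e$ and that $j_i$ commutes with $G(D)$.

\begin{lemma}\label{bal}
Let $s\ne1$ and let $u\in H^\e$ be balanced. Then
\begin{gather}
\|u-(\one_{M^\e}+\beta\one_{I^\e})Eu\|\le o(1)\|u\|_\lambda,\label{shape}\\
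Q(u,w)=\int A^\e\nabla u\cdot\nabla\bar w\,dx-\lambda^2\rho\,(Eu,Ew)+o(\lambda^2)\|u\|_\lambda\|w\|_\lambda,\qquad w\in H^\e.\label{reduced}
\end{gather}
Moreover, there is $R>\sqrt{\rho_+}$ such that, for small $\e$,
\begin{equation}\label{coer}
Q(u,u)\ge C^{-1}\lambda^2\|u\|_\lambda^2\qquad\text{whenever }\widehat{Eu}=0\text{ on }\{|\xi|<R\lambda\}.
\end{equation}
\end{lemma}

\begin{proof}
From $\kappa^2Ju=\lambda^2m_2u$ and \eqref{cell} we get
\[
\|m_2u-(1-\lambda^2/\kappa^2)^{-1}m_1u\|\le C\e\|\nabla u\|.
\]
This gives \eqref{shape}, and also $\|u\|\le C\|Eu\|+C\e\|\nabla u\|$. By \eqref{cell} and \eqref{jump}, up to errors of the size allowed in \eqref{reduced}, the terms of $Q(u,w)$ without gradients add up to
\[
\lambda^2\big[\theta_2(m_2u,m_2w-m_1w)-\theta_1(m_1u,m_1w)-\theta_2(m_2u,m_2w)\big]=-\lambda^2(\theta_1m_1u+\theta_2m_2u,m_1w).
\]
This proves \eqref{reduced}. Under the assumption in \eqref{coer} we have $\|Eu\|\le C(R\lambda)^{-1}\|\nabla u\|$. Hence $\lambda\|u\|\le C(R^{-1}+\e\lambda)\|\nabla u\|$. Since $a(u,u)\ge\alpha\|\nabla u\|^2$, it suffices to take $R$ large.
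\end{proof}

Call a sequence $Z$ \emph{regular} if $\|\partial^\iota Z\|\le C_\iota\lambda^{|\iota|}$ for every multi-index $\iota$. By Sobolev's inequality on each cell, the step function equal to $\sup|Z|$ on each cell is then bounded in $L^2$. In particular, $\|\phi^\e Z\|\le C\|\phi\|_{L^2(Y)}$ for periodic $\phi$.

Let $U,Z\in H^1(\R^n)$ be bounded for $\|\cdot\|_\lambda$. Writing $\phi-\langle\phi\rangle$ as the divergence of a periodic field and integrating by parts, we obtain
\begin{equation}\label{aver}
\big((\phi^\e-\langle\phi\rangle)U,Z\big)=O(\e\lambda)\qquad\text{if $\phi\in L^\infty(Y)$, or if $\phi\in L^2(Y)$ and $Z$ is regular.}
\end{equation}

For small $\eta>0$, let $\vartheta_\eta$ be the characteristic function of $\{\dist(x,\partial\Omega)>2\eta/\lambda\}$, mollified at radius $\eta/\lambda$. Multiplication by $\vartheta_\eta$ preserves regular sequences. The trace inequality on the surfaces parallel to $\partial\Omega$ gives
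\begin{equation}\label{layer}
\|(1-\vartheta_\eta)Z\|\le C\eta^{1/2}\|Z\|_\lambda,\qquad Z\in H^1(\R^n).
\end{equation}

\begin{lemma}\label{flux}
Let $s\ne1$. Let $v\in V^\e$ be balanced, with $\|v\|_\lambda\le C$ and $|Q(v,w)|\le o(\lambda^2)\|w\|_\lambda$ for all $w\in V^\e$. Put $U=Ev$.
\begin{itemize}
\item[(i)] If $Z\in H^1(\R^n)$ and $\|Z\|_\lambda\le C$, then $(j_i(v)-\partial_iU,Z)=o(\lambda)$.
\item[(ii)] If $Z$ is regular and vanishes within distance $\eta/\lambda$ of $\partial\Omega$, for a fixed $\eta>0$, then $(U,\Delta Z+\lambda^2\rho Z)=o(\lambda^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Both $j_i(v)$ and $\partial_iU$ are $O(\lambda)$ in $L^2$. By a frequency cut-off and \eqref{layer}, we may therefore assume in (i) that $Z$ is as in (ii). Since $v$ and $U$ vanish outside $\overline\Omega$, we may also assume in both parts that $Z$ is supported in $\Omega$.

Let $w_i$ be the minimizer in \eqref{hom} when $p$ is the $i$-th coordinate vector. The field $b_i=\one_{Y_1}A\nabla(y_i+w_i)$ is divergence free in $\R^n$, and its mean is that coordinate vector. By \eqref{aver},
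\[
(b_i^\e\cdot\nabla U-\partial_iU,Z)=-\int U\,(b_i^\e-\langle b_i\rangle)\cdot\nabla\bar Z\,dx=O(\e\lambda^2)=o(\lambda).
\]
It remains to show that
\[
\int_{M^\e}A^\e\nabla v\cdot(\nabla\phi)^\e\,\bar Z\,dx=o(\lambda)
\]
for the periodic function $\phi=\Psi_i-y_i-w_i\in H^1(Y_1)$. The integral is bounded by $C\lambda\|\nabla\phi\|_{L^2(Y_1)}$, so by density we may take $\phi$ smooth. Then $w=\e\phi^\e Z\one_{M^\e}$ belongs to $V^\e$, because $\e\ll\eta/\lambda$. It satisfies $\|w\|_\lambda\le C/\lambda$, $\|Ew\|\le C\e$ and $\nabla w=\one_{M^\e}(\nabla\phi)^\e Z+O(\e\lambda)$ in $L^2$. The claim follows from \eqref{reduced}.

For (ii), apply \eqref{reduced} with $w=Z\circ\Psi_\e$. Up to errors $O(\e\lambda)$ and $O(\e\lambda^2)$ in $L^2$, respectively, we have $Ew=Z$ and $\nabla w=\sum_i\partial_iZ\,\nabla\Psi_{\e,i}$. Now use (i) with $\lambda^{-1}\partial_iZ$.
\end{proof}

\subsection{Multipliers and propagation}

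In this subsection $\lambda\to\infty$. A \emph{packet} is a sequence
\[
v(t)=\sum_{j\ne0}d_je^{-i(\lambda_j-\lambda)t}e_{|j|},\qquad\sum|d_j|^2\le1,\qquad\sum(\lambda_j-\lambda)^2|d_j|^2\le C .
\]
Thus $e^{-i\lambda t}v$ solves the free equation. The packet is \emph{narrow} if $d_j=0$ for $|\lambda_j-\lambda|>K$, with $K$ fixed. Every packet is within $C/K$ of a narrow one in $L^\infty(\R;L^2)$. For a narrow packet, $\|v\|_\lambda$ and the $L^2$ norms of all time derivatives of $v$ are bounded, and
\begin{equation}\label{eqv}
Q(v,w)=(f,w)\quad(w\in V^\e),\qquad f=2i\lambda v'-v''.
\end{equation}

Until Proposition \ref{prop} we assume that $s\ne1$ and that $v$ is narrow. Put
\[
\tilde v=v-(\kappa^2-\lambda^2)^{-1}\one_{I^\e}\,m_2f .
\]
By \eqref{onek}, $\tilde v$ is a balanced element of $V^\e$. It has the same gradient and the same values in $M^\e$ as $v$. Since $|\kappa^2-\lambda^2|\ge C^{-1}(\kappa^2+\lambda^2)$, we have $\|\tilde v-v\|+\|\tilde v'-v'\|\le C/\lambda$. Moreover, \eqref{onek} and \eqref{eqv} give
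\begin{equation}\label{eqt}
\begin{array}{ll}
|Q(\tilde v,w)|\le C\lambda\|w\|_\lambda&\text{for all }w\in V^\e,\\[2pt]
Q(\tilde v,w)=2i\lambda(\tilde v',w)+O(\|w\|)&\text{for balanced }w\in V^\e.
\end{array}
\end{equation}
So Lemma \ref{flux} applies to $\tilde v(t)$.

Let $\mu_t$ be the semiclassical measure of $U(t)=Ev(t)$ at scale $1/\lambda$ (see \cite{GL,GMMP}). It is a finite nonnegative measure on $\overline\Omega\times\R^n$ such that
\[
(\varphi\,g(D/\lambda)U,U)\to\int\varphi(x)g(\xi)\,d\mu_t .
\]
Since $\|U\|_\lambda\le C$, this holds for all bounded continuous $\varphi$ and $g$, the order of the factors is immaterial, and replacing one copy of $U$ by $\lambda^{-1}D_iU$ produces a factor $\xi_i$. By \eqref{aver}, $\mu_t$ is also the semiclassical measure of $\theta_1^{-1}\one_{M^\e}v(t)$. As $v'$ is bounded, one subsequence serves for all $t$, and $\mu_t$ is weakly continuous. By \eqref{shape} and \eqref{aver},
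\begin{equation}\label{mass}
\int\varphi|v(t)|^2dx\to\sigma\int\varphi\,d\mu_t,\qquad\int_{M^\e}\varphi|v(t)|^2dx\to\theta_1\int\varphi\,d\mu_t .
\end{equation}
For a real symbol $p(x,\xi)$ we consider the distribution in $t$
\[
\cL(p)=\sigma\frac d{dt}\int p\,d\mu_t-\int\xi\cdot\nabla_xp\,d\mu_t .
\]

Let $\mathbb H$ be the upper half-plane and $\overline{\mathbb H}$ its closure in the Riemann sphere. The next lemma takes the place of the classical multiplier identity.

\begin{lemma}\label{mult}
Let $x_0\in\overline\Omega$ and $\ell_1,\dots,\ell_m\in\LL$. If $x_0\in\partial\Omega$, assume that $\ell_j\cdot\nu(x_0)>0$ for all $j$. Let $F:\overline{\mathbb H}^m\to\mathbb C$ be continuous, holomorphic in $\mathbb H^m$, with $\im F\ge0$. Assume that $F$ is real on a neighbourhood in $\R^m$ of $\{(\ell_j\cdot\xi)_j:|\xi|\le R\}$, and put $g(\xi)=F(\ell_1\cdot\xi,\dots,\ell_m\cdot\xi)$. Then, for every real $\chi\in C_c^\infty$ supported in a small neighbourhood of $x_0$, which depends only on the $\ell_j$ and on $\Omega$,
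\begin{equation}\label{multc}
\int\chi^2\im g\,d\mu_t=0,\qquad\cL(\chi^2\re g)\le0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the multiplier.} Define
\[
G(\xi)=F(\tau_1,\dots,\tau_m),\qquad\tau_j=\frac2{\e\lambda}\tan\frac{\e\ell_j\cdot\xi}2=\frac{2i}{\e\lambda}\,\frac{1-w_j}{1+w_j},\qquad w_j=e^{i\e\ell_j\cdot\xi}.
\]
The symbol $G$ is periodic and bounded uniformly in $\e$, and $G(\lambda\xi)\to g(\xi)$ locally uniformly. For small $\e$ it is real on $\{|\xi|\le R\lambda\}$.

The map $w_j\mapsto\tau_j$ sends the unit disc onto $\mathbb H$. So $G$ is a continuous function on the closed polydisc, holomorphic inside, and hence a uniform limit of polynomials in the $w_j$. Therefore $G(D)$ is a limit of combinations of translations which move supports by vectors $y\in-\e\sum_j\mathbb N\ell_j$.

We claim that $\chi_\e G(D)\chi_\e$ maps $V^\e$ to itself. Only the translations with $|y|\le\operatorname{diam}\supp\chi_\e$ contribute. For these, $x+y\in\Omega$ whenever $x\in\Omega$ is near $x_0$. Indeed, either $x_0$ is interior, or $y\cdot\nu(x_0)\le-C^{-1}|y|$. Since $y\in\e\LL$, such a translation sends matrix to matrix, and it sends a closed inclusion contained in $\Omega$ to another one. It thus sends the points of $\Omega^\e$ near $x_0$ into $\Omega^\e$. This proves the claim.

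\emph{Step 2: the identity.} Put $u=\chi_\e\tilde v$, $W=G(D)u$, $B=(\re G)(D)$ and $H=(\im G)^{1/2}(D)$. The function $Hu$ is balanced, and $EHu=HEu$ has no frequencies in $\{|\xi|<R\lambda\}$. By \eqref{coer},
\[
q:=-\im Q(u,W)=Q(Hu,Hu)\ge C^{-1}\lambda^2\|Hu\|_\lambda^2 .
\]
Take the balanced test function $w=\chi_\e W\in V^\e$ in \eqref{eqt}, and let $\Xi=Q(\tilde v,\chi_\e W)-Q(u,W)$. We have
\[
\im\,2i\lambda(u',W)=\lambda\frac d{dt}(u,Bu)+O(\lambda\|Hu\|).
\]
Taking imaginary parts in \eqref{eqt}, we therefore get
\begin{equation}\label{ident}
\lambda\frac d{dt}(u,Bu)+q=\im\Xi+O(1+q^{1/2}).
\end{equation}
The first term is $O(\lambda)$, and so is $\Xi$ by \eqref{comm}. Thus $q=O(\lambda)$ and $\|Hu\|_\lambda\to0$. It follows that $\|H(\chi_\e U)\|\to0$, which is the first assertion. Since $Cq^{1/2}-q$ is bounded above, \eqref{ident} also gives
\begin{equation}\label{ineq}
\frac d{dt}(u,Bu)\le\lambda^{-1}\im\Xi+C\lambda^{-1}.
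\end{equation}

\emph{Step 3: the limit.} The operator $B$ commutes with $\one_{M^\e}$ and $\one_{I^\e}$. So \eqref{shape} and \eqref{aver} yield
\[
(u,Bu)\to\sigma\int\chi^2\re g\,d\mu_t .
\]
In \eqref{comm} only the values in $M^\e$ matter, and $j_i(W)=G(D)(\chi j_i(v))+O(1)$ in $L^2$. Hence
\[
\Xi=\sum_i\Big[\big(j_i(v),\partial_i\chi\,G(D)\chi U\big)-\big(\chi\overline G(D)(\partial_i\chi\,U),j_i(v)\big)\Big]+O(1).
\]
The functions paired with $j_i(v)$ are bounded for $\|\cdot\|_\lambda$. By Lemma \ref{flux}(i) we may replace $j_i(v)$ by $\partial_iU$. We may then replace $G(D)$ by $g(D/\lambda)$. This gives
\[
\lambda^{-1}\Xi\to i\int\bar g\;\xi\cdot\nabla(\chi^2)\,d\mu_t,
\]
boundedly in $t$. Passing to the limit in \eqref{ineq} proves the second assertion.
\end{proof}

Our basic example is
\[
F_N(z)=\frac{2z}{1+\sqrt{1-z^2/N^2}},
\]
which maps $\mathbb H$ conformally onto a half-disc. It is continuous on $\overline{\mathbb H}$ and real on $[-N,N]$, and its imaginary part is positive elsewhere. As $N\to\infty$, $F_N(z)\to z$ locally uniformly.

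\begin{lemma}\label{sphere}
The measure $\mu_t$ is carried by $\{|\xi|^2=\rho\}$.
\end{lemma}

\begin{proof}
Near any $x_0\in\overline\Omega$, apply Lemma \ref{mult} with $n$ independent lattice vectors and $F=\sum_jF_N(z_j)$, where $N$ is large. The first part of \eqref{multc} and a finite covering show that $\mu_t$ has compact support. So there is $g_0\in C_c^\infty$, equal to $1$ on that support, such that $U^\flat=g_0(D/\lambda)U$ satisfies $\|U-U^\flat\|\to0$.

The sequence $Z=(\lambda^{-2}\Delta+\rho)U^\flat$ is regular. Lemma \ref{flux}(ii), applied to $\vartheta_\eta Z$, gives $(Z,\vartheta_\eta Z)\to0$. By \eqref{layer},
\[
\int(\rho-|\xi|^2)^2d\mu_t=\lim\|Z\|^2\le C\eta^{1/2},
\]
and $\eta$ is arbitrary.
\end{proof}

We now show that these special multipliers generate all the symbols which decrease at a reflection.

\begin{lemma}\label{allsym}
Let $\rho>0$, and let $p\in C^1(\R^{2n})$ satisfy $\nu(x)\cdot\nabla_\xi p\ge0$ for $x\in\partial\Omega$ and $|\xi|^2\le\rho$. Then $\cL(p)\le0$.
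\end{lemma}

\begin{proof}
By Lemma \ref{sphere}, $\cL(p)$ depends only on the restriction of $p$ to $|\xi|^2=\rho$. It is continuous under uniform convergence of $p$ and $\nabla_xp$.

\emph{Step 1: a family of symbols.} Consider
\[
g_{\mathbf w}(\xi)=\Big(b-\sum_{i=1}^m\frac{a_i}{1-y_i\cdot\xi}\Big)^{-1},\qquad\mathbf w=(b,a_1,\dots,a_m,y_1,\dots,y_m).
\]
The real parameters range over the open set where $a_i\ne0$, $|y_i|<1/(2R)$, and the expression in parentheses is positive for $|\xi|\le R$. Let $0\le\varphi\in C_c^1$. We claim that
\begin{equation}\label{fam}
\cL(\varphi g_{\mathbf w})\le0\qquad\text{if }a_i\,y_i\cdot\nu>0\text{ on }\partial\Omega\cap\supp\varphi\text{ for all }i .
\end{equation}

By density we may assume that $y_i=\operatorname{sgn}(a_i)\,r_i\ell_i$ with $r_i>0$ and $\ell_i\in\LL$. Then $\ell_i\cdot\nu>0$ on $\partial\Omega\cap\supp\varphi$. The M\"obius maps $z\mapsto a_i/(1-\operatorname{sgn}(a_i)r_iz)$ and $z\mapsto1/(b-z)$ preserve $\mathbb H$. Hence, for large $N$,
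\[
F(z)=F_N\bigg(\Big[b-\sum_iF_N\Big(\frac{a_i}{1-\operatorname{sgn}(a_i)r_iz_i}\Big)\Big]^{-1}\bigg)
\]
satisfies the hypotheses of Lemma \ref{mult}. The corresponding $g$ tends to $g_{\mathbf w}$ uniformly on $\{|\xi|\le R\}$ as $N\to\infty$.

Choose smooth $\chi_k$, supported in the neighbourhoods given by that lemma, with $\sum\chi_k^2=1$ near $\overline\Omega\cap\supp\varphi$. Apply \eqref{multc} to $\chi_k(\varphi_\eta+\eta)^{1/2}$, where $\varphi_\eta$ is a mollification of $\varphi$. Summing over $k$, and letting $\eta\to0$ and $N\to\infty$, we get \eqref{fam}. The choices $F=\pm1$ give in the same way
\begin{equation}\label{const}
\cL(\varphi)=0 .
\end{equation}

\emph{Step 2: variable parameters.} Let $\mathbf w(x)$ be of class $C^1$, with $a_i(x)\,y_i(x)\cdot\nu(x)>0$ on $\partial\Omega\cap\supp\varphi$. Let $k_\eta\ge0$ be a mollifier in the parameter space. For small $\eta$ and each fixed $\mathbf w$, \eqref{fam} applies with $\varphi(x)k_\eta(\mathbf w-\mathbf w(x))$ in place of $\varphi$. Integrating in $\mathbf w$ and letting $\eta\to0$ gives
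\[
\cL(\varphi\,g_{\mathbf w(x)})\le0 .
\]
Replacing $y_i$ by $y_i+\eta a_i\nu$ and letting $\eta\to0$, we extend this to the case $a_i\,y_i\cdot\nu\ge0$.

\emph{Step 3: tangential and normal symbols.} Near a boundary point, complete $\nu(x)$ to a $C^1$ orthonormal frame. Let $(\xi',\xi_\nu)$ be the coordinates of $\xi$ in this frame, and let $\varphi\ge0$ be supported in its domain. In Step 2 we may take all the $y_i(x)$ tangential, with constant coordinates and with $a_i$ of either sign, except for one term with $a=1$ and $y=\eta\nu(x)$, $\eta\ge0$. Thus, for small $\eta\ge0$,
\begin{equation}\label{two}
\cL\Big(\varphi\,\Big[q(\xi')-\frac{\eta\xi_\nu}{1-\eta\xi_\nu}\Big]^{-1}\Big)\le0
\end{equation}
for every positive $q$ in the span of the functions $(1-y'\cdot\xi')^{-1}$ with $y'$ small. Differentiation in $y'$ shows that the closure of this span in $C^1(\{|\xi'|\le R\})$ contains all polynomials. So \eqref{two} holds for every positive $q\in C^1$.

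Take $\eta=0$ and $1/q=C\pm b(\xi')$, with $C$ large. By \eqref{const}, $\cL(\varphi b)=0$ for every $b\in C^1$. The left side of \eqref{two} therefore vanishes at $\eta=0$. Dividing by $\eta$ and letting $\eta\to0$, we obtain $\cL(\varphi\,\xi_\nu/q^2)\le0$. Writing functions of $(x,\xi')$ as limits of their mollifications in $x$, we conclude that
\begin{equation}\label{b01}
\cL\big(b_0(x,\xi')\big)=0,\qquad\cL\big(b_1(x,\xi')\,\xi_\nu\big)\le0\quad\text{if }b_1\ge0,
\end{equation}
for $C^1$ functions supported over the domain of the frame.

If $\supp\varphi\subset\Omega$, there is no restriction on the $y_i$. The argument used for $b_0$ then gives $\cL(p)=0$ for every $p$ supported over a compact subset of $\Omega$. Consequently, in \eqref{b01} it suffices to have $b_1\ge0$ for $x\in\partial\Omega$ and $|\xi'|^2\le\rho$. To see this, add to $b_1$ a small multiple of a cut-off function and localize near this set.

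\emph{Step 4: conclusion.} By a partition of unity in $x$, we may assume that $p$ is supported over the domain of a frame. By approximation in $C^1$, after adding a small multiple of $\varphi\xi_\nu$, we may assume that $p$ is a polynomial in $\xi$. Using $\xi_\nu^2=\rho-|\xi'|^2$, write $p=b_0(x,\xi')+b_1(x,\xi')\xi_\nu$ on the sphere. Then $b_1$ is the mean of $\nu\cdot\nabla_\xi p$ on the chord $\{|\xi_\nu|^2\le\rho-|\xi'|^2\}$. It is therefore nonnegative for $x\in\partial\Omega$, and \eqref{b01} applies.
\end{proof}

\begin{proposition}[propagation]\label{prop}
Let $v$ be any packet with $\sum|d_j|^2=1$, and let $s\in[0,\infty]$ be as in \eqref{regime}. After extraction, $|v(t)|^2dx$ converges weakly to a probability measure $\mathfrak n_t$ on $\overline\Omega$ for each $t$. Every point of $\supp(\mathfrak n_t\,dt)$ lies on the graph of a ray of speed $c(s)$, and this graph is contained in $\supp(\mathfrak n_t\,dt)$.

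If $s\ne1$, let $\mu_t$ be the semiclassical measure of $\theta_1^{-1}\one_{M^\e}v(t)$ and put $\mu=\mu_t\,dt$. Then \eqref{mass} and Lemmas \ref{sphere} and \ref{allsym} hold. If also $c(s)>0$, the ray can be chosen with $(t,x(t),\sigma\dot x(t))\in\supp\mu$ for a.e.\ $t$.
\end{proposition}

\begin{proof}
The measures of the narrow truncations of $v$ converge to those of $v$ in total variation, uniformly in $t$. So \eqref{mass}, \eqref{const} and Lemmas \ref{sphere} and \ref{allsym} extend to all packets. For the same reason, stationarity of $\mathfrak n_t$ need only be checked for narrow packets.

\emph{The case $s=1$.} Let $v$ be narrow. By \eqref{onek} and \eqref{eqv}, $\kappa^2Jv-\lambda^2m_2v=m_2f$. Hence \eqref{cell} gives
\[
\|\one_{M^\e}v\|\le C\big(|1-\lambda^2/\kappa^2|+\lambda^{-1}+\e\lambda\big)\to0 .
\]
Take $w=\chi_\e v$ in \eqref{eqv}, with $\chi$ real. Since $\nabla\chi_\e$ vanishes in $I^\e$, the imaginary part reads
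\[
\lambda\frac d{dt}\int\chi_\e|v|^2dx=\im\int_{M^\e}\bar v\,A^\e\nabla v\cdot\nabla\chi_\e\,dx+O(1)=o(\lambda).
\]
So $\mathfrak n_t$ is independent of $t$, and the rays of speed $c(1)=0$ have the required property.

\emph{The case $s\ne1$, $\rho\le0$.} Since $\mu_t\ne0$, Lemma \ref{sphere} excludes $\rho<0$. If $\rho=0$, then $\xi=0$ on $\supp\mu_t$, and $\mathfrak n_t$ is stationary by \eqref{const}.

\emph{The case $s\ne1$, $\rho>0$.} Lemma \ref{allsym} and mollification in $t$ show that
\[
\int(\sigma\partial_tp+\xi\cdot\nabla_xp)\,d\mu\ge0
\]
for all $p\in C^1_c(\R^{1+2n})$ with $\nu\cdot\nabla_\xi p\ge0$ on $\Sigma=\R\times\partial\Omega\times\{|\xi|^2\le\rho\}$. The integral is thus a positive linear functional of $\nu\cdot\nabla_\xi p|_\Sigma$. Each element of $C_c(\Sigma)$ is dominated by a function of this form, as one sees by taking $p=\eta(t)\,\xi\cdot\nu(x)$ near $\Sigma$. By the extension theorem of M.~Riesz, the functional is given by a Radon measure $m\ge0$ on $\Sigma$. In other words, the vector measure
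\[
X=(\sigma\mu,\ \xi\mu,\ -\nu m)
\]
is divergence free in the variables $(t,x,\xi)$. This is a form of the transport equation of \cite{GL}, for which propagation of the support is known \cite{BDL}. We give a short proof in the spirit of \cite{Smirnov}.

Let $X^\eta,\mu^\eta,m^\eta$ be mollifications at radius $\eta$, by a kernel which is positive near the origin. The flow of $X^\eta$ preserves volume, and $t$ is nondecreasing along it. Fix $P_0=(t_0,x_0,\xi_0)\in\supp\mu$ and $N>0$. Take a small disc around $P_0$ in $\{t=t_0\}$ on which $\mu^\eta>0$. Each orbit crosses this disc at most once. The volume swept by the orbits before they leave the slab $|t-t_0|\le N$ is the integral over the disc of $\sigma\mu^\eta$ times the exit time. This volume is finite, since the support of $X^\eta$ is bounded in $(x,\xi)$. So almost every orbit through the disc leaves the slab in both directions.

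Along such an orbit, with parameter $r$, put $d\mathfrak m^\eta=m^\eta\,dr$. Then
\[
|\sigma\,dx-\xi\,dt|\le\eta\,dt,\qquad|d\xi+\nu(x)\,d\mathfrak m^\eta|\le C\eta\,d\mathfrak m^\eta .
\]
The measure $\mathfrak m^\eta$ lives where $\dist(x,\partial\Omega)\le\eta$. The measure $dt$ lives where $(t,x,\xi)$ is within distance $\eta$ of $\supp\mu$. In particular,
\[
d(\xi\cdot\nu(x))\le-\tfrac12\,d\mathfrak m^\eta+C\,dt,
\]
so the mass of $\mathfrak m^\eta$ over bounded intervals of $t$ is bounded uniformly in $\eta$.

Regard $x$ and $\xi$ as functions of $t$. Let $\eta\to0$ and $N\to\infty$, shrinking the disc to $P_0$. By Helly's theorem we obtain a limit with $x(t_0)=x_0$, $\sigma\dot x=\xi$ and $\dot\xi=-\nu(x)\mathfrak m$, where $\mathfrak m\ge0$ is carried by the times spent on $\partial\Omega$. Moreover $(t,x(t),\xi(t))\in\supp\mu$ for a.e.\ $t$. Thus $x$ is a ray of speed $\sqrt\rho/\sigma=c(s)$. By \eqref{mass}, $\supp(\mathfrak n_t\,dt)$ is the projection of $\supp\mu$, which completes the proof.
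\end{proof}

\subsection{The inequality}

We consider the free solutions given by finite sums
\begin{equation}\label{free}
z(t)=\sum_{j\ne0}d_je^{-i\lambda_jt}e_{|j|},\qquad2\sum|d_j|^2=\|z(0)\|^2+\|P_\e^{-1/2}z'(0)\|^2 .
\end{equation}

\begin{theorem}[observability inequality]\label{obs}
Let $S\subset[0,\infty]$ be closed and nonempty. Let $\cO\subset(0,T)\times\R^n$ be an open set met by every ray whose speed belongs to $c(S)$. Then there are $\delta,\e_0,C>0$ such that
\begin{equation}\label{obsineq}
\sum|d_j|^2\le C\int_{\cO}|z|^2\,dx\,dt
\end{equation}
for all $\e\le\e_0$ and all solutions \eqref{free} whose frequencies satisfy \eqref{band}. If $1\notin S$, the integral may be restricted to $x\in M^\e$.
\end{theorem}

\begin{proof}
Let $\mathcal I(z,\cO)$ denote the integral in \eqref{obsineq}, restricted to $M^\e$ if $1\notin S$. By Remark \ref{compact}, there are an open set $\cO_1\Subset\cO$ and $r>0$ with the following property. If $S'$ is the closure in $[0,\infty]$ of $(S+[-r,r])\cap[0,\infty]$, then every ray with speed in $c(S')$ meets $\cO_1$. Reducing $r$, we may assume that $1\notin S'$ if $1\notin S$. We may also assume that $\cO$ contains all time translates of $\cO_1$ by at most $2r$. Let $\cO_2$ be the union of the translates by at most $r$.

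\emph{Step 1: packets.} We claim that for every $\eta>0$ there are $C,\Lambda,\delta>0$ such that, for small $\e$,
\begin{equation}\label{pack}
\sum|d_j|^2\le C\,\mathcal I(z,\cO_1)+\eta\sum(\lambda_j-\lambda)^2|d_j|^2
\end{equation}
for all solutions \eqref{free} and all real $\lambda$ with $\Lambda\le|\lambda|\le2\delta/\e$ and $|\lambda|/\kappa\in S'$.

By conjugation we may take $\lambda>0$. If the claim fails, we find a normalized packet $v=e^{i\lambda t}z$, with $s\in S'$, such that $\mathcal I(v,\cO_1)\to0$. Then $\mathfrak n_t\,dt$ vanishes on $\cO_1$; when $1\notin S$ this follows from \eqref{mass}. Proposition \ref{prop} provides a ray of speed $c(s)$ which misses $\cO_1$, a contradiction.

\emph{Step 2: high frequencies.} We superpose the estimates \eqref{pack}, as in the wave packet criteria of \cite{RTTT}. Choose $\phi\in C_c^\infty(-r,r)$ with $\int|\hat\phi|^2=1$, where $\hat\phi(\tau)=\int\phi(t)e^{-i\tau t}dt$. Choose $\eta$ and $K$ such that
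\[
\eta\int\tau^2|\hat\phi|^2d\tau\le\frac14,\qquad\int_{-K}^K|\hat\phi|^2d\tau\ge\frac12 .
\]
Let $z$ satisfy \eqref{band}. Apply \eqref{pack} to
\[
z_\lambda(t)=\int\phi(t')e^{i\lambda t'}z(t+t')\,dt',
\]
whose coefficients are $\hat\phi(\lambda_j-\lambda)d_j$, and integrate over the admissible values of $\lambda$. By Plancherel's theorem,
\[
\int\mathcal I(z_\lambda,\cO_1)\,d\lambda\le\mathcal I(z,\cO_2).
\]
Since $\kappa\to\infty$, the whole interval $[\lambda_j-K,\lambda_j+K]$ is admissible when $\e$ is small and $|\lambda_j|\ge\Lambda_1:=\Lambda+K$. Hence
\begin{equation}\label{high}
\sum|d_j|^2\le C\,\mathcal I(z,\cO_2)+C\sum_{|\lambda_j|<\Lambda_1}|d_j|^2 .
\end{equation}

\emph{Step 3: low frequencies.} By \eqref{cell} and \eqref{jump}, every $u\in V^\e$ satisfies
\[
\|\nabla Eu\|\le Ca(u,u)^{1/2},\qquad\|u-Eu\|\le C(\e+\kappa^{-1})\,a(u,u)^{1/2}.
\]
By the inequality of Poincar\'e and the theorem of Rellich, $\lambda_1$ is bounded below, and the number of $\lambda_j$ in a bounded interval is bounded. After extraction, the corresponding $\lambda_j$ converge and the $e_j$ converge strongly in $L^2$. The $e_j$ are balanced for $\lambda=\lambda_j$, so Lemma \ref{flux}(ii) applies with $s=0$ and $\rho=1$. The limits therefore solve Helmholtz equations in $\Omega$, and they are analytic there.

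Suppose that \eqref{obsineq} fails. Then $\sum|d_j|^2=1$ and $\mathcal I(z,\cO)\to0$ along a sequence $\e\to0$. Let $\tau_1,\dots,\tau_N$ be the limits of the $\lambda_j$ with $|\lambda_j|<\Lambda_1$. Following Haraux \cite{Haraux}, put
\[
\varpi(\tau)=\prod_{k=1}^N\Big(1-\frac{\sin(r(\tau-\tau_k)/N)}{r(\tau-\tau_k)/N}\Big).
\]
Multiplying each $d_j$ by $\varpi(\lambda_j)$ amounts to convolving $z$ in time with a fixed finite measure supported in $[-r,r]$. Applying \eqref{high} to the resulting solution, we get $\sum|\varpi(\lambda_j)d_j|^2\to0$. Since $\varpi$ is bounded below for $|\tau|\ge\Lambda_1+1$, the frequencies in that range carry a vanishing part of the norm.

Thus $z$ converges in $C([0,T];L^2)$ to a nonzero finite sum of modes, which is analytic in $\R\times\Omega$. As $\one_{M^\e}\rightharpoonup\theta_1$, this limit vanishes on the nonempty open set $\cO\cap(\R\times\Omega)$. This is impossible, because $\Omega$ is connected.
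\end{proof}

\section{HUM and the internal controllability result}

\begin{theorem}\label{main}
Let the assumptions of Section 2 hold, with $-1<\gamma<1$. Let $S\subset[0,\infty]$ be closed and nonempty, and let $\cO\subset(0,T)\times\R^n$ be open. Assume that every ray with speed in $c(S)$ meets $\cO$. Then, for some $\delta>0$, system \eqref{pb} is uniformly controllable from $\cO$ in the band $(S,\delta)$. If $1\notin S$, it is uniformly controllable through the matrix.
\end{theorem}

\begin{proof}
Let $z$ range over the free solutions satisfying \eqref{band}. For any solution $u$ of \eqref{pb},
\begin{equation}\label{dual}
\int_0^T(\zeta,z)\,dt=\big[(u',z)-(u,z')\big]_0^T .
\end{equation}
Let $\mathcal E=a(u^0,u^0)+\|u^1\|^2$. By Theorem \ref{obs}, $\mathcal I(z,\cO)^{1/2}$ is a Hilbert norm on this space of solutions. The antilinear form
\[
z\mapsto(u^0,z'(0))-(u^1,z(0))
\]
has norm at most $C\mathcal E^{1/2}$ with respect to it. Let $\hat z$ be the element which represents this form. Take $\zeta=\hat z\one_\cO$, multiplied by $\one_{M^\e}$ if $1\notin S$. Then $\int_0^T\|\zeta\|^2dt\le C\mathcal E$. Moreover, \eqref{dual} gives $(u'(T),z(T))=(u(T),z'(T))$ for every $z$. This means that $\Pi_\e u(T)=\Pi_\e u'(T)=0$.
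\end{proof}

Conversely, uniform controllability implies \eqref{obsineq}, with the integral restricted to $M^\e$ if the controls act through the matrix. To see this, use \eqref{dual} with $u^0=P_\e^{-1}z'(0)$ and $u^1=-z(0)$. To disprove controllability it is therefore enough to construct unobserved solutions.

\begin{theorem}\label{converse}
Let the assumptions of Section 2 hold, with $-1<\gamma<1$. Let $S$ and $\cO$ be as in Definition \ref{defc}, and let $\delta>0$ be arbitrary. Let $S^\circ$ be the set of interior points $s'\in(0,\infty)$ of $S$ with $c(s')>0$.
\begin{itemize}
\item[(i)] Assume that $s\in\overline{S^\circ}$ and that some ray of speed $c(s)$, determined by its initial data, does not meet $\overline\cO$. Then \eqref{pb} is not uniformly controllable from $\cO$ in the band $(S,\delta)$.
\item[(ii)] If $1\in\overline{S^\circ}$, then \eqref{pb} is not uniformly controllable through the matrix in the band $(S,\delta)$, whatever $T$ and $\cO$ are.
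\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: Bloch waves.} Fix $s'\in S^\circ$ and a unit vector $\mathbf e$. Put $\lambda=s'\kappa$, and let $\beta,\rho,\sigma$ correspond to $s'$. For $0\le r\le R$, minimize the form $Q$, integrated over one cell, among the balanced functions with mean square one such that
\[
\psi(x+y)=e^{ir\lambda\mathbf e\cdot y}\psi(x),\qquad y\in\e\LL .
\]
Multiplication by $e^{ir\lambda\mathbf e\cdot\Psi_\e}$ identifies these spaces with the one for $r=0$, so the minimum is continuous in $r$. It is negative at $r=0$, because $\one_{M^\e}+\beta\one_{I^\e}$ is balanced and gives the value $-\lambda^2\rho$ per unit volume. It is positive at $r=R$, by the proof of \eqref{coer} carried out on one cell. Hence it vanishes at some $r_\e\in(0,R)$.

A corresponding minimizer $\psi$ is $Q$-orthogonal to the balanced quasi-periodic functions and to every $\one_k$. Since $Q(\one_k,\one_k)\ne0$, it is $Q$-orthogonal to all functions with the same quasi-period. By periodization, $Q(\psi,w)=0$ for every compactly supported $w\in H^\e$. In particular, the mean square of $\nabla\psi$ is $O(\lambda^2)$.

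\emph{Step 2: packets.} Let $\chi\in C_c^\infty(\Omega)$ be real with $\|\chi\|=1$, and write $v^0=\chi_\e\psi=\sum_{j\ge1}d_je_j$. Then $\|v^0\|\to1$. By \eqref{comm}, $|Q(v^0,w)|\le C\lambda\|w\|_\lambda$ for all $w\in V^\e$. The choice
\[
w=\sum_j\frac{\lambda_j-\lambda}{\lambda_j+\lambda}\,d_je_j
\]
gives $\sum(\lambda_j-\lambda)^2|d_j|^2\le C$. Discard the terms with $|\lambda_j-\lambda|>\lambda^{1/2}$, whose total norm tends to zero, and normalize. We obtain a packet $v$ whose frequencies satisfy \eqref{band} for small $\e$.

Extract a subsequence with $r_\e\to r$. For $y\in\e\LL$ with $\lambda y$ bounded,
\[
\|v^0(\cdot+y)-e^{ir\lambda\mathbf e\cdot y}v^0\|\to0 .
\]
Since $\lambda y$ can approximate any vector, $\mu_0$ is carried by $\supp\chi\times\{r\mathbf e\}$. By Lemma \ref{sphere}, $r=\sqrt\rho$.

By Lemma \ref{allsym}, $\sigma\partial_t\mu+\xi\cdot\nabla_x\mu=0$ over $\Omega$, and the total mass is constant. So, for small $|t|$, $\mu_t$ is the translate of $\mu_0$ by $tc(s')\mathbf e$. Proposition \ref{prop} now shows that $\supp(\mathfrak n_t\,dt)$ is covered by rays which start in $\supp\chi$ with velocity $c(s')\mathbf e$.

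\emph{Step 3: proof of (i).} Let $x$ be the given ray, and write $\dot x(0+)=c(s)\mathbf e$ with $|\mathbf e|=1$. Consider rays whose initial points lie in $\Omega$ and tend to $x(0)$, and whose initial velocities are $c(s')\mathbf e$ with $s'\to s$. Let $\tilde x$ be a limit of such rays, as in Remark \ref{compact}.

If $x(0)\in\Omega$, then $\tilde x$ has the same initial data as $x$. If $x(0)\in\partial\Omega$, then $\dot{\tilde x}(0+)=\dot x(0+)-b\nu$ for some $b\ge0$. The two speeds are equal and $\dot x(0+)\cdot\nu\le0$, so $b=0$. In both cases $\tilde x=x$ on $[0,T]$.

Hence we can choose $s'\in S^\circ$ and a ball $B\Subset\Omega$ such that no ray starting in $B$ with velocity $c(s')\mathbf e$ meets $\overline\cO$. With $\chi$ supported in $B$, Step 2 gives normalized solutions $z=e^{-i\lambda t}v$ such that $\int_\cO|z|^2\to0$. This contradicts \eqref{obsineq}.

\emph{Step 4: proof of (ii).} By \eqref{mass}, the packets of Step 2 satisfy
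\[
\int_0^T\!\!\int_{M^\e}|v|^2\,dx\,dt\to\frac{T\theta_1}{\sigma(s')} .
\]
The right side tends to zero as $s'\to1$, so \eqref{obsineq} cannot hold with the integral restricted to $M^\e$.
\end{proof}

For a set $\omega\subset\R^n$, let $L(\omega)$ be the supremum of the lengths of the time intervals during which a ray of speed one stays outside $\omega$. If $\omega$ is open and meets $\Omega$, this is the geometric control time of the homogenized equation.

\begin{corollary}\label{cor}
Let the assumptions of Section 2 hold, with $-1<\gamma<1$, and let $\omega\subset\R^n$ be open.
\begin{itemize}
\item[(i)] Let $S=[s_1,s_2]$, $s_1<s_2$, be contained in $[0,1)$ or in $(\theta_1^{-1/2},\infty]$, and put $c_S=\min_Sc$. If $T>L(\omega)/c_S$, then for small $\delta$ system \eqref{pb} is uniformly controllable through the matrix from $(0,T)\times\omega$ in the band $(S,\delta)$. If all rays are determined by their initial data and $T<L(\overline\omega)/c_S$, then it is not uniformly controllable from this region, for any $\delta$. When, in addition, $L(\omega)=L(\overline\omega)$, the minimal time is therefore $L(\omega)/c_S$.
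\item[(ii)] If $\Omega\not\subset\overline\omega$ and $S\supset[s_1,1]$ for some $s_1<1$, then \eqref{pb} is not uniformly controllable from $(0,T)\times\omega$, for any $T$ and $\delta$.
\item[(iii)] Let $T,r>0$, let $\mathbf e$ be a unit vector, and let $b\in C([0,T])$ satisfy $b(0)<x\cdot\mathbf e<b(T)$ for all $x\in\overline\Omega$. Then, for small $\delta$, system \eqref{pb} is uniformly controllable in the full band $([0,\infty],\delta)$ from
\[
\cO=\{(t,x):\ 0<t<T,\ |x\cdot\mathbf e-b(t)|<r\}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from Theorems \ref{main} and \ref{converse} by rescaling time along the rays. For (ii), apply Theorem \ref{converse}(i) with $s=1$ to a point at rest in $\Omega\setminus\overline\omega$. For (iii), every continuous curve in $\overline\Omega$ meets $\cO$, by the intermediate value theorem.
\end{proof}

\begin{remark}
Let $\omega$ be the outer control region of \cite{MNP}, that is, a neighbourhood of
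\[
\partial\Omega(x^0)=\{x\in\partial\Omega:(x-x^0)\cdot\nu(x)>0\}.
\]
Along a ray of speed one which stays outside $\omega$,
\[
\frac d{dt}\big((x-x^0)\cdot\dot x\big)=1-(x-x^0)\cdot\nu\;\mathfrak m\ge1 .
\]
Hence $L(\omega)\le2R(x^0)$, where $R(x^0)=\max_{\overline\Omega}|x-x^0|$. So this region alone controls the frequencies up to $s\kappa_\e$, $s<1$, in any time $T>2R(x^0)/c(s)$. No star-shapedness of the inclusions and no smallness of the variation of $A$ are needed.
\end{remark}

\begin{remark}
For $0<\gamma<1$ and a fixed region $\omega$ with $\Omega\not\subset\overline\omega$, the cut-off $\delta/\e$ for the upper band $S=[s_1,\infty]$ has the optimal order. Let $\phi$ be a normalized Neumann eigenfunction of $-\dv(A\nabla)$ in $Y_2$, with eigenvalue $\lambda_*^2>0$. Put $\lambda=\lambda_*/\e$ and $v^0=\e^{-n/2}\phi^\e\one_k$, where $I_k$ lies in $\Omega\setminus\overline\omega$. The trace inequality gives $|Q(v^0,w)|\le C\e^\gamma\lambda\|w\|_\lambda$. As in Step 2 above,
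\[
\sum(\lambda_j-\lambda)^2|d_j|^2\le C\e^{2\gamma}.
\]
The corresponding solution thus stays in $I_k$ on $[0,T]$, up to an error $O(\e^\gamma)$ in $L^2$. So \eqref{obsineq} fails for every $T$ once $\delta>\lambda_*$.
\end{remark}

\end{document}
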